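# A Faster Randomized Algorithm and a Lower Bound for Robustness in Matroid Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The robustness function of a weighted matroid gives, for every budget, the largest amount by which the minimum weight of a base can be raised by paying for increases in the element weights. For a matroid with $m$ elements and rank $n$, Frederickson and Solis-Oba compute this function in $O(m^5n^2+m^4n^4\tau)$ time, where $\tau$ is the time for an independence test. We give a strongly polynomial Monte Carlo algorithm that, with high probability, computes the whole function exactly in $\tilde O(m^2n^2+(m^2+mn^3)\tau)$ time. We also prove that every randomized algorithm needs $\Omega(m^2)$ tests when $2\le n\le m/2$. For $2\le n\le m^{1/3}$ the two results determine the number of tests up to a polylogarithmic factor.

## 1 Introduction

The weights in an optimization problem are often estimates, and many of them may be wrong at once. One then wants to know how far the optimum can move under a perturbation of given total size. Frederickson and Solis-Oba [7] studied this question for minimum weight bases of a matroid $M$. Raising the weight of element $e$ costs $c(e)>0$ per unit, and the *robustness function* $F_M(b)$ is the largest increase in the minimum weight of a base that a budget $b$ can buy. They showed that $F_M$ is piecewise linear with at most $mn$ breakpoints, and they computed it deterministically in $O(m^5n^2+m^4n^4\tau)$ time. Later, Baïou and Barahona [2] gave a linear programming treatment for spanning trees, and Jüttner [12] extended the problem with a fixed budget to matroid intersection.

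The algorithm of [7] solves $O(mn^2)$ membership problems in matroid polyhedra, each by the method of Narayanan [13]. Quanrud [15] has faster membership algorithms, but for general rational data they are approximate. For exact answers one can now use the algorithm of Ene and Nguyen [6], which minimizes a submodular function with $\tilde O(m^2)$ evaluations and $\tilde O(m^3)$ other operations. Throughout, $\tilde O$ hides powers of $\log m$.

We compute $F_M$ exactly, with high probability, using $O(p(m+n^3)\log^4m)$ independence tests and $\tilde O(pmn^2)$ other operations, where $p\le m$ is the number of distinct weights (Theorem 3.2). We also show that $\Omega(p(m-n))$ tests are necessary when $2\le n\le m-3$ and $2\le p\le m-n+1$ (Theorem 5.1). The table compares worst-case bounds. Its third row is the best bound that we know how to derive from earlier subroutines, and it already uses the reduction of Section 3.

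| Method | Oracle calls | Other operations |
|---|---|---|
| Frederickson and Solis-Oba [7] | $O(m^4n^4)$ tests | $O(m^5n^2)$ |
| [7] combined with [6] | $\tilde O(m^3n^2)$ rank evaluations | $\tilde O(m^4n^2)$ |
| Theorem 3.1 combined with [6] | $\tilde O(m^3n)$ rank evaluations | $\tilde O(m^4n)$ |
| **Theorem 3.2** (Monte Carlo) | $\tilde O(m^2+mn^3)$ tests | $\tilde O(m^2n^2)$ |
| **Theorem 5.1** ($2\le n\le m/2$) | $\Omega(m^2)$ tests | |

Up to logarithmic factors, we improve on the third row by $m^2/n$ in operations and by $\min\{mn,(m/n)^2\}$ in oracle calls. The gain in operations holds for all ranks, while the gain in oracle calls over that row vanishes when $n=\Theta(m)$.

The algorithm rests on two ideas. First, inserting random elements into $n^2$ independent sets by the first-fit rule produces a base that spans any given optimal set from within, with probability at least $1/2$. This turns the matroid problem into an exact load balancing problem on the fundamental circuits of one base. Using the integrality of the rank function to pass from an approximate answer to an exact one goes back to Narayanan [13]. Second, we solve the load balancing problem with $\tilde O(m+n^3)$ tests, although its input has $mn$ entries.

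Section 2 fixes terminology. Section 3 presents the general algorithm, and Section 4 supplies its load balancing subroutine. The lower bound is proved in Section 5.

## 2 Matroid Terminology

Let $M=(E,\mathcal I,w)$ be a weighted matroid with rank function $r$, rational weights, and positive rational costs $c$. We write $c(A)=\sum_{e\in A}c(e)$ and $x^+=\max\{x,0\}$. A set $A$ *spans* $e$ if $r(A\cup\{e\})=r(A)$, and $span(A)$ is the set of elements that it spans. Loops can be removed with $m$ tests, so we assume that there are none. We also assume $n\ge1$ and $m\ge2$.

Let $\beta(w)$ be the minimum weight of a base. Then
$$F_M(b)=\max\{\beta(w')-\beta(w)\mid w'\ge w,\ c\cdot(w'-w)\le b\}.$$
As the value of a linear program, $F_M$ is concave and piecewise linear. To compute it is to list its breakpoints and its last slope.

An independence test on at most $n$ elements takes time $\tau$, which includes writing down the set. Arithmetic operations take unit time, and all our numbers have length polynomial in that of the input. *With high probability* means with probability at least $1-m^{-a}$, for any constant $a$ chosen in advance. Each random choice below can be simulated accurately enough with $O(\log m)$ fair bits.

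## 3 The General Algorithm

Let $w_1<\dots<w_p$ be the distinct weights, and let $E_i=\{e\mid w(e)\le w_i\}$. For $\lambda>0$ define
$$\phi_i(\lambda)=\min\{\lambda r(A)+c(E_i-A)\mid A\subseteq E_i\}.$$
This function is concave and has at most $n+1$ linear pieces. Its minimizers form the principal partition of $M|E_i$ (see [8]). The first breakpoint of $\phi_p$ is the *strength*
$$\sigma=\min\{c(E-A)/(n-r(A))\mid r(A)<n\}.$$
A standard Lagrangian argument recovers $F_M$ from the $\phi_i$. Put $G(\lambda)=\sup_{b\ge0}\{\lambda F_M(b)-b\}$.

**Theorem 3.1.** *For $\lambda>\sigma$ we have $G(\lambda)=\infty$, and for $0<\lambda\le\sigma$,*
$$G(\lambda)=\sum_{i<p}(w_{i+1}-w_i)\big(\lambda r(E_i)-\phi_i(\lambda)\big).\tag{1}$$
*If $\lambda f_j-b_j$ are the linear pieces of (1), then the graph of $F_M$ is the polygonal line through the points $(b_j,f_j)$, continued by a ray of slope $1/\sigma$.*

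*Proof.* For $w'\ge w$ let $E(x)=\{e\mid w(e)\le x\}$ and $A(x)=\{e\mid w'(e)\le x\}\subseteq E(x)$. A greedy base for $w'$ has $n-r(A(x))$ elements of weight above $x$, and similarly for $w$. Hence
$$\lambda(\beta(w')-\beta(w))-c\cdot(w'-w)=\int_{w_1}^\infty\big[\lambda r(E(x))-\lambda r(A(x))-c(E(x)-A(x))\big]\,dx,$$
and $G(\lambda)$ is the supremum of this quantity over $w'$. If $\lambda>\sigma$, take a set $A$ attaining $\sigma$ and raise all weights outside $A$ without bound. The integral tends to infinity.

If $\lambda\le\sigma$, the integrand is nonpositive for $x\ge w_p$, so the integral is at most the sum in (1). For equality, let $f(A)=\lambda r(A)-c(A)$ and let $A_i$ be a largest minimizer of $f$ among the subsets of $E_i$. Then $A_p=E$. By submodularity,
$$f(A_i\cup A_{i+1})\le f(A_{i+1})+f(A_i)-f(A_i\cap A_{i+1})\le f(A_{i+1}),$$
so $A_i\subseteq A_{i+1}$. The weights $w'(e)=\min\{w_i\mid e\in A_i\}$ therefore attain the bound.

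Finally, since $F_M$ is concave, each vertex $(b_j,f_j)$ of its graph contributes exactly one piece $\lambda f_j-b_j$ to $G$. Moreover, $G(\lambda)$ is finite exactly when $1/\lambda$ is at least the last slope of $F_M$. □

Consider the example in [7]: a uniform matroid of rank 2 with weights $1,1,1,2,4$ and costs $1,4,1,1,8$. Here $\phi_1=\min\{2\lambda,\lambda+2,6\}$, $\phi_2=\min\{2\lambda,\lambda+3,7\}$ and $\sigma=7$. The pieces of $G$ are $0$, $\lambda-2$, $3\lambda-8$ and $6\lambda-20$. So $F_M$ has breakpoints $(2,1)$, $(8,3)$ and $(20,6)$, and $F_M(27)=7$.

Each $\phi_i$ can be traced with $O(n)$ submodular minimizations, which gives the third row of the table. We now develop a faster method. We describe it for $\phi=\phi_p$; it applies in the same way to each $M|E_i$.

### 3.1 Finding a Base that Fits a Minimizer

A base $B$ *fits* a set $A$ if $|B\cap A|=r(A)$. The next algorithm is likely to fit any given minimizer, although it does not know $\lambda$.

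> **Algorithm** *first_fit*$(M,c)$
> Set $k\leftarrow n^2$, $L\leftarrow E$, and $I_1,\dots,I_k\leftarrow\emptyset$.
> **while** $L\ne\emptyset$ **do**
> &emsp;Draw $e\in L$ with probability proportional to $c(e)$.
> &emsp;**if** some $I_j$ does not span $e$ **then** add $e$ to the first such set
> &emsp;**else** delete $e$ from $L$
> **end while**
> **return** $I_j$ for a uniformly random $j$

An element may be drawn many times and may enter several sets. For graphs the sets are successive minimum spanning trees, studied by Janson and Sorkin [11]. Our analysis extends to $k$ sets the Poisson clock argument of Calinescu, Chekuri, Pál and Vondrák [3].

**Lemma 3.1.** *Algorithm first_fit returns a base $B$ after $O((m+n^3)\log m)$ tests and operations. If $A$ attains $\phi(\lambda)$ for some $\lambda>0$, then $B$ fits $A$ with probability at least $1/2$.*

*Proof.* Let $H_j=span(I_j)$. An element that enters $I_j$ lies in $H_{j-1}$, so $H_1\supseteq\dots\supseteq H_k$ at all times. The receiving set can therefore be found by binary search, as in [15]. There are at most $kn+m$ draws, each made in $O(\log m)$ time from a tree of partial sums. At the end $H_k=E$, so every $I_j$ is a base.

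Let each $e\in E$ arrive according to an independent Poisson process of rate $c(e)/\lambda$, and treat the arrivals as draws. Arrivals of deleted elements change nothing, so the final sets have the same distribution as in the algorithm.

Put $\mu=\phi(\lambda)/\lambda\le n$. Let $s_j(x)$ be the expectation of $|I_1|+\dots+|I_j|$ at time $x$. An arrival increases this sum exactly when it lies outside $H_j$. The definition of $\phi$ gives $r(H_j)+c(E-H_j)/\lambda\ge\mu$, and so
$$s_j'=\mathbb E[c(E-H_j)]/\lambda\ge\mu-(s_j-s_{j-1}).$$
Thus $d_j=j\mu-s_j$ satisfies $d_j'\le d_{j-1}-d_j$, with $d_0=0$ and $d_j(0)=j\mu$.

Let $Z_x$ be Poisson with mean $x$. The functions $u_j(x)=\mu\,\mathbb E(j-Z_x)^+$ satisfy the same relations with equality. Since $(e^x(d_j-u_j))'\le e^x(d_{j-1}-u_{j-1})$, induction gives $d_j\le u_j$. In particular,
$$d_k(k)\le\tfrac12\mu\,\mathbb E|k-Z_k|\le\tfrac12n\sqrt k=k/2.$$
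By time $k$ the expected number of arrivals outside $A$ is $k\,c(E-A)/\lambda=k(\mu-r(A))$. At that time, and hence also at the end,
$$\mathbb E\sum_j|I_j\cap A|\ge k\mu-k/2-k(\mu-r(A))=k\big(r(A)-\tfrac12\big).$$
So the nonnegative integer $r(A)-|B\cap A|$ has expectation at most $1/2$. □

### 3.2 Computing the Robustness Function

For a base $B$, let $N(e)$ be the unique minimal subset of $B$ that spans $e$. A set $S\subseteq B$ spans $e$ if and only if $N(e)\subseteq S$. Let $c[S]$ be the total cost of these elements, and define
$$\phi^B(\lambda)=c(E)-\max_{S\subseteq B}\{c[S]-\lambda|S|\}.$$

**Lemma 3.2.** *With high probability, $\phi$ is the pointwise minimum of the functions $\phi^B$ over $O(\log m)$ independent outputs $B$ of first_fit.*

*Proof.* The function $\phi^B$ is the minimum in the definition of $\phi$ restricted to the sets $span(S)$, so $\phi^B\ge\phi$. If $B$ fits $A$, the choice $S=B\cap A$ gives $\phi^B(\lambda)\le\lambda r(A)+c(E-A)$ for all $\lambda$. Choose one set $A$ for each of the at most $n+1$ pieces of $\phi$. By Lemma 3.1, with high probability each is fitted by some base. □

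We access the sets $N(e)$ through *probes*. A probe takes $e$ and an ordered list of members of $B$. It returns the first member that lies in $N(e)$, or reports that there is none.

For $e\in B$ we have $N(e)=\{e\}$. For $e\notin B$, a set $T\subseteq B$ meets $N(e)$ if and only if $(B-T)\cup\{e\}$ is independent. So a probe takes $O(\log m)$ tests by binary search, a device used in [4]. Theorem 4.1 below computes $\phi^B$ with $O((m+n^3)\log^2m)$ probes and $\tilde O(mn^2)$ other operations.

**Theorem 3.2.** *Let $M$ be a matroid with $m$ elements, rank $n$, positive costs and $p$ distinct weights. A strongly polynomial Monte Carlo algorithm computes $F_M$ exactly, with high probability, using $O(p(m+n^3)\log^4m)$ independence tests and $\tilde O(pmn^2)$ other operations. In particular, its running time is*
$$\tilde O\big(m^2n^2+(m^2+mn^3)\tau\big).$$

*Proof.* For each $i$, draw $O(\log m)$ bases of $M|E_i$, compute their functions by Theorem 4.1, and take the minimum. By Lemma 3.2 and a union bound, this yields all the $\phi_i$ with high probability. Sort their $O(pn)$ breakpoints, form the sum (1), and apply Theorem 3.1. □

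The vector $c$ lies in the matroid polyhedron if and only if $\phi(1)=c(E)$. Computing $\phi$ alone therefore gives the following.

**Corollary 3.1.** *With high probability, the strength of a matroid can be computed exactly, and membership in its polyhedron can be decided, in $\tilde O(mn^2+(m+n^3)\tau)$ time.*

## 4 Balancing Loads with Few Probes

An *instance* consists of a set $V$ of $n\le m$ *vertices* and at most $m$ *items*. Item $e$ has a *mass* $c(e)>0$ and a nonempty set $N(e)\subseteq V$. In our application $V=B$.

An *assignment* $y$ divides the mass of each item $e$ among the vertices of $N(e)$. A pair $(e,v)$ with $y(e,v)>0$ is a *piece*, of mass $y(e,v)$. The *load* of $v$ is $\ell(v)=\sum_ey(e,v)$. The *crossing mass* $\partial_y(S)=\ell(S)-c[S]$ is the mass of the pieces $(e,v)$ with $v\in S$ and $N(e)\not\subseteq S$.

### 4.1 Balanced Assignments

An assignment is *balanced* if every piece $(e,v)$ has $\ell(v)\le\ell(u)$ for all $u\in N(e)$. Any assignment minimizing $\sum_v\ell(v)^2$ is balanced. Let $\rho$ be the load vector of a balanced assignment; this is the lexicographically optimal base of Fujishige [8]. The *level sets* at a real number $\lambda$ are $\{v\mid\rho(v)>\lambda\}$ and $\{v\mid\rho(v)\ge\lambda\}$.

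Put $\Psi_\lambda(\ell)=\sum_v(\ell(v)-\lambda)^+$. For every assignment and every $S$ we have $\Psi_\lambda(\ell)\ge\ell(S)-\lambda|S|\ge c[S]-\lambda|S|$. Equality holds for $\rho$ and a level set at $\lambda$. Hence
$$\Psi_\lambda(\rho)=\max_S\{c[S]-\lambda|S|\},\tag{2}$$
so $\rho$ determines $\phi^B$. Also, for every assignment $y$ and every level set $S$ at $\lambda$,
$$\Psi_\lambda(\ell)-\Psi_\lambda(\rho)=\partial_y(S)+\sum_{v\in S}(\lambda-\ell(v))^++\sum_{v\notin S}(\ell(v)-\lambda)^+.\tag{3}$$

The *gap* of $y$ is the maximum of (3) over $\lambda$. If the gap is at most $\Delta$, then every level set has crossing mass at most $\Delta$. Taking $\lambda=\rho(v)$ and both level sets also gives $|\ell(v)-\rho(v)|\le\Delta$. In particular, the balanced assignments are exactly those with loads $\rho$.

**Lemma 4.1.** *If $y$ has gap at most $\Delta$, then some balanced assignment $y^*$ satisfies $\sum_e(y^*(e,v)-y(e,v))^+\le\Delta$ for every $v$.*

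*Proof.* Choose $y^*$ with loads $\rho$ so that $\|y^*-y\|_1$ is minimum. Send flow $(y-y^*)^+(e,v)$ from $v$ to $e$, and $(y^*-y)^+(e,v)$ from $e$ to $v$. By minimality this flow is acyclic. It decomposes into paths, and those that start at $u$ carry $(\ell(u)-\rho(u))^+$ in total. Since $y^*$ is balanced, $\rho$ never increases along a path.

Fix $v$, and let $\lambda=\rho(v)$ and $S=\{u\mid\rho(u)>\lambda\}$. A path entering $v$ either starts at a vertex $u$ with $\rho(u)=\lambda$, or leaves $S$ through a piece counted in $\partial_y(S)$. By (3), these paths carry at most $\Delta$. □

We need the following results for *explicit* instances, in which the sets are known. Let there be $O(z)$ items, with $z\ge n$.

* A maximum flow between items and vertices takes $O(zn^2)$ time [1].
* If $z=O(n)$, a balanced assignment takes $O(n^3)$ time by parametric flow [9].
* A transportation problem from items to vertices takes $\tilde O(zn^2)$ time [17]. Optimal dual prices then follow from a shortest path computation on $V$, in $O(zn^2)$ time.

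Set $\varepsilon=1/12$.

**Lemma 4.2.** *Given an explicit instance with $O(z)$ items and an assignment of gap at most $2\Delta$, an assignment of gap at most $\varepsilon\Delta$ can be found in $\tilde O(zn^2)$ time.*

*Proof.* Form the grid of values $\ell(v)+i\varepsilon\Delta/n$, for $v\in V$ and integers $|i|\le25n$. Every $\rho(v)$ lies in an interval $(\lambda,\lambda']$ between consecutive grid values, with $\lambda'-\lambda\le\varepsilon\Delta/n$.

At the median grid value $\lambda$, one minimum cut gives the smallest maximizer in (2), which is $S=\{v\mid\rho(v)>\lambda\}$. Split the instance in two. The items with $N(e)\subseteq S$ go with $S$, and the other items are restricted to $V-S$. Balanced assignments respect this split, so $\rho$ is unchanged. Recur on both parts with the corresponding halves of the grid. There are $O(\log m)$ levels of recursion, each taking $O(zn^2)$ time.

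In a final part all values of $\rho$ lie in one interval $(\lambda,\lambda']$, and a maximum flow gives an assignment with loads at most $\lambda'$. Each load is then at most $\rho(v)+\varepsilon\Delta/n$. □

### 4.2 The Balancing Algorithm

The algorithm works in phases, each of which halves a bound $\Delta$ on the gap. It draws on three known techniques. It records permanent relations between vertices when enough mass certifies them, as in [10, 14]. It estimates cuts by sampling hyperedges, as in [16]. It learns dual prices from a sample and applies them to all items, as in [5, 17]. Our task is to combine these so that the number of probes stays small across all scales of mass.

**The order.** We maintain a reflexive and transitive relation $\preceq$ on $V$, initially equality. It is *valid* if $v\preceq u$ implies $\rho(v)\le\rho(u)$. Let ${\uparrow}S=\{u\mid v\preceq u\text{ for some }v\in S\}$, and call $S$ *closed* if ${\uparrow}S=S$.

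From now on, assignments may use the larger sets $\bar N(e)={\uparrow}N(e)$. If the order is valid, a balanced assignment stays balanced under this enlargement, so $\rho$ does not change. Neither does $c[S]$ for a closed set $S$.

To *read $e$ outside* a closed set $X$, list $V-X$ so that strictly smaller vertices come first, and probe. If the probe returns $u$, call $u$ a *hit*, delete ${\uparrow}u$ from the list, and repeat. When a probe fails, we know $\bar N(e)-X$. To *read* $e$ is to do this with $X=\emptyset$.

Let $\kappa(e)$ be the smallest size of a set $K$ with ${\uparrow}K=\bar N(e)$. The hits are pairwise incomparable minimal members of $\bar N(e)$, so there are at most $\kappa(e)$ of them. The number $\kappa(e)$ cannot increase when the order grows.

**The items.** Once we know that $\bar N(e)={\uparrow}v$, we may merge $e$ into the *bundle* at $v$, a single item with $N=\{v\}$. Items that have not been merged are *free*. Bundles are *active*, and so are free items of mass at least $\varepsilon\Delta/m$.

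At the start, one probe per item finds a *home* vertex in $N(e)$. Inactive items sit entirely at home, and their total mass is at most $\varepsilon\Delta$.

**Samples.** Let $t=\lceil Cn\log m\rceil$ for a large constant $C$, and let $\eta=\Delta/t$. A piece $a$ of an active item is *heavy* if $y(a)\ge\eta$, and *light* otherwise. A *sample* contains every heavy piece with its own mass. It contains each light piece independently with probability $y(a)/\eta$, and gives it mass $\eta$.

If a fixed set of active pieces has mass $g$ and sample mass $\hat g$, then by the Chernoff bound
$$|\hat g-g|\le\varepsilon\max\{g,\Delta\}\tag{4}$$
with probability at least $1-2e^{-\varepsilon^2t/3}$.

Some auxiliary instances have *offsets*, which are items confined to one vertex. Offsets may be negative. This is harmless, since adding a constant to all of them only shifts the loads.

> **Algorithm** *balance*
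>
> **while** more than $n$ items are free **do**
>
> 1. *Restart.* Do this step only in the first phase, or if fewer than $n$ free items are active. Read the $n$ free items of largest mass, and let $\gamma$ be the smallest of their masses. Compute a balanced assignment of these items and the bundles alone. Let $y$ be this assignment, with all other items at home. Set $\Delta\leftarrow m\gamma$.
>
> 2. *Extend the order.* Cancel cycles, preserving the loads, until the pieces of $y$ form a forest. Let $g(v,u)$ be the mass of the active pieces $(e,v)$ with $u\in\bar N(e)$. Draw a sample. Add $v\preceq u$ whenever $\hat g(v,u)\ge2\Delta$, and take the transitive closure.
>
> 3. *Compute prices.* Give distinct powers of two $\xi(a,u)$ to all pairs of an active piece $a$ and a vertex $u$. Draw a new sample, and for each sampled piece $(e,v)$ read $e$ outside ${\uparrow}v$. In the *sample instance*, each such piece is an item with its sample mass and the set $\bar N(e)$, initially placed at $v$; offsets make the initial loads equal to $\ell$. Find an assignment of gap at most $\varepsilon\Delta$ for this instance. Among the assignments with the same loads, find one of minimum $\xi$-cost. Find dual prices $\pi\in\mathbb R^V$, so that each sampled piece $a=(e,v)$ is sent only to vertices that minimize $\xi(a,u)+\pi(u)$ over $u\in\bar N(e)$.
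>
> 4. *Move mass.* For each light piece $a=(e,v)$, sampled or not, find the vertex $u_\pi(a)\in\bar N(e)$ that minimizes $\xi(a,u)+\pi(u)$, breaking ties by index. In the *reduced instance*, each active piece is an item with its true mass. Its set is $\bar N(e)$ if it is heavy, and $\{v,u_\pi(a)\}$ if it is light. Inactive items are offsets. Replace $y$ by an assignment of gap at most $\varepsilon\Delta$ for this instance.
>
> 5. *Merge.* Each free item that had a piece $(e,v)$ of mass at least $2\Delta$ in Step 2 joins the bundle at one such $v$. Set $\Delta\leftarrow\Delta/2$.
>
> **end while**
>
> Read the remaining free items, and **return** the loads of a balanced assignment.

A restart after the first phase has $\gamma<\varepsilon\Delta/m$, so $\Delta$ at least halves from each phase to the next. Let $z$ be the number of active free items after Step 1. Then $z\ge n$. Since the pieces form a forest, at most $z+2n\le3z$ of them are active.

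Step 2 does not compute $\hat g$ in full. For each $v$, start with $X={\uparrow}v$ and a zero counter at every other vertex. For each sampled piece $(e,v)$, read $e$ outside $X$ and add its sample mass to the counters of $\bar N(e)-X$. Then move into $X$ every vertex whose counter has reached $2\Delta$. The set $X$ stays closed because all the sets $\bar N(e)$ are closed. At the end, $X-{\uparrow}v$ lists the new relations for $v$.

A piece $(e,v)$ of mass at least $2\Delta$ is always sampled. So $\bar N(e)={\uparrow}v$ after Step 2, which justifies Step 5.

In Step 4, one probe finds $u_\pi(a)$. List each vertex $u'$ according to the best pair (value, index) attained on ${\uparrow}u'$, and take the best vertex above the one returned.

**Lemma 4.3.** *Suppose that at the start of Step 2 the order is valid and $y$ has gap at most $\Delta$. With high probability the order remains valid, and Step 4 produces an assignment of gap at most $\Delta/2$. A restart under a valid order produces an assignment of gap at most its new $\Delta$.*

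*Proof.* In a restart, the items left at home have total mass at most $m\gamma$, so they add at most $m\gamma$ to $\Psi_\lambda$. By (2), adding items cannot lower the optimal value of $\Psi_\lambda$. This proves the last claim.

With high probability (4) holds for all pairs $(v,u)$ in Step 2. An added pair then has $g(v,u)>\Delta$. If $\rho(u)<\rho(v)$, the level set $\{x\mid\rho(x)\ge\rho(v)\}$ would have crossing mass above $\Delta$. So the order stays valid. We note for later use that every pair with $v\not\preceq u$ after Step 2 has $g(v,u)<3\Delta$.

Now condition on Step 2. Let $h(S)$ be the part of $\partial_y(S)$ due to active pieces. For any price vector $\pi$, let $h_\pi(S)$ be the same quantity with the reduced sets of Step 4. Let $\hat h$ and $\hat h_\pi$ be the corresponding masses in the sample of Step 3.

The map $u_\pi$ is determined by the position of $\pi$ relative to $O(mn^2)$ hyperplanes in $\mathbb R^n$, which are fixed before this sample is drawn. Hence there are only $m^{O(n)}$ such maps. For large $C$, with high probability (4) holds for $h(S)$ and $h_\pi(S)$ simultaneously for all $S$ and all $\pi$. This includes the prices computed from the sample.

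Fix $\lambda$. Suppose that an instance has an assignment with loads $\ell$ and crossing mass $f$. By (2), its optimal value of $\Psi_\lambda$ is
$$opt(f)=\max_S\{\ell(S)-\lambda|S|-f(S)\}.$$
We have $h_\pi\le\partial_y$, and (4) gives $\hat h(S)\le\partial_y(S)+\varepsilon\Delta$ on the level sets of $\rho$. So the initial assignments of both auxiliary instances have gap at most $2\Delta$, and Lemma 4.2 applies to them.

Define
$$W(f)=opt(\min\{f,\Delta\})=\max\{opt(f),\ \Psi_\lambda(\ell)-\Delta\}.$$
The bound on the gap gives $W(\partial_y)=\Psi_\lambda(\rho)$. Inactive items have mass at most $\varepsilon\Delta$, and (4) implies $|\min\{\hat g,\Delta\}-\min\{g,\Delta\}|\le\varepsilon\Delta$. Therefore
$$W(\hat h)\le W(h)+\varepsilon\Delta\le\Psi_\lambda(\rho)+2\varepsilon\Delta,\qquad W(h_\pi)\le W(\hat h_\pi)+\varepsilon\Delta.\tag{5}$$

It remains to compare $\hat h_\pi$ with $\hat h$ for the computed prices. Join each sampled piece to its minimizing vertices. This graph is a forest, since a cycle would give a vanishing alternating sum of distinct powers of two. So fewer than $n$ sampled pieces have more than one minimizer.

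In the minimum cost assignment, send each light sampled piece $a$ entirely to $u_\pi(a)$. This moves mass at most $n\eta\le\varepsilon\Delta$, and the result uses only the reduced sets. Hence $opt(\hat h_\pi)\le opt(\hat h)+2\varepsilon\Delta$, and the same inequality holds for $W$.

With (5) we obtain $opt(h_\pi)\le\Psi_\lambda(\rho)+5\varepsilon\Delta$ for every $\lambda$. The new assignment thus has gap at most $6\varepsilon\Delta=\Delta/2$. □

### 4.3 Counting the Probes

We charge probes to relations that will soon enter the order. Consider a phase just before the sample of Step 2 is drawn. Let $y^*$ be given by Lemma 4.1, and put $\theta=\Delta/m^3$. Call a pair $(e,v)$ *firm* if $y^*(e,v)>\theta$. Define
$$R=\{(v,u)\mid v\not\preceq u,\text{ and }u\in\bar N(e)\text{ for some firm pair }(e,v)\}.$$
Let $q=|R|$, and let $q(v)$ count the pairs of $R$ with first coordinate $v$. The set $\bar N(e)$ is generated by $v$ together with $\bar N(e)-{\uparrow}v$, so
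$$\kappa(e)\le1+q(v)\quad\text{whenever $(e,v)$ is firm.}\tag{6}$$

**Lemma 4.4.** *Under the hypothesis of Lemma 4.3, a phase makes $O(z+t(q+1))$ probes with high probability.*

*Proof.* Step 4 and the failed probes account for $O(z)$, so we need only count hits. An item read in Step 1 has mass at least $\Delta/m>n\theta$, and so belongs to a firm pair. By (6), that step has at most $n(q+1)$ hits.

In Steps 2 and 3, a hit $u$ for a firm piece $(e,v)$ has $(v,u)\in R$. In Step 2 every such hit adds at least $\eta$ to a counter that stops at $2\Delta$, so each pair is hit at most $2t$ times. In Step 3 a pair that can be hit has $g(v,u)<3\Delta$, so it is hit at most $3t$ times in expectation.

Now let $x(e)$ be the mass of the pieces of $e$ that are not firm. Since $y^*$ places at most $n\theta$ of the mass of $e$ on pairs that are not firm,
$$x(e)\le n\theta+\sum_{v:\,(e,v)\text{ firm}}(y^*(e,v)-y(e,v))^+.$$
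By (6) and Lemma 4.1,
$$\sum_e(\kappa(e)-1)\,x(e)\le mn^2\theta+\Delta\sum_vq(v)\le\Delta(q+1).$$
A piece $a$ is sampled with probability at most $y(a)/\eta$. So, in either sample, the sum of $\kappa(e)$ over the sampled pieces that are not firm has expectation at most $3z+t(q+1)$. This sum bounds their hits.

Each quantity that we bounded in expectation is, given the earlier steps, a sum of independent variables in $[0,n]$. Since $t\ge Cn\log m$, the Chernoff bound gives the result. □

**Lemma 4.5.** *As long as the conclusions of Lemma 4.3 hold, the sums over the phases satisfy $\sum z=O(m\log m)$ and $\sum q=O(n^2\log m)$. There are $O((m/n)\log m)$ phases.*

*Proof.* An active free item has mass at least $\varepsilon\Delta/m$. Within $O(\log m)$ phases its mass is at least $2n\Delta$. It then has a piece of mass at least $2\Delta$, and is merged. This bounds $\sum z$. It also bounds the number of phases, because $z\ge n$.

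Let $(v,u)\in R$ in some phase, with witness $(e,v)$. Consider the phase $\lceil5\log_2m\rceil+2$ phases later, if there is one. Its parameter is $\Delta'\le\Delta/(4m^5)$. Let $y'$ be its assignment in Step 2, and let $S={\uparrow}v$ at the end of that step.

Every piece counted in $\partial_{y'}(S)$ has mass below $2\Delta'$, because a larger piece $(e',v')$ has $\bar N(e')={\uparrow}v'$. Each load of $y'$ is within $\Delta'$ of $\rho$. Thus
$$\rho(S)-c[S]\le n\Delta'+2mn\Delta'<\theta.$$
The set $S$ is closed in the earlier phase as well, and there the left side equals $\partial_{y^*}(S)$. Since $y^*(e,v)>\theta$, we conclude that $\bar N(e)\subseteq S$. Hence $v\preceq u$ from the later phase on, and each pair belongs to $R$ in only $O(\log m)$ phases. □

**Theorem 4.1.** *With high probability, algorithm balance returns $\rho$. It can be implemented in strongly polynomial time, with $O((m+n^3)\log^2m)$ probes and $\tilde O(mn^2)$ other operations.*

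*Proof.* By Lemmas 4.3 and 4.5 and a union bound, the order stays valid with high probability. The final instance then has balanced loads $\rho$. It has at most $2n$ items and is solved exactly.

Finding the homes and reading the last items takes $O(m+n^2)$ probes. By Lemmas 4.4 and 4.5, the phases take
$$O\big(m\log m+t\,n^2\log m+t\,(m/n)\log m\big)=O((m+n^3)\log^2m)$$
probes.

The other work in a phase takes $\tilde O(zn^2)$ time. For the flow computations this follows from Section 4.1. The transitive closure takes $O(n^3)$ time. Reading an item, or preparing its probe in Step 4, takes $\tilde O(n^2)$ time. To cancel cycles, insert the $O(zn)$ active pieces one at a time into a forest, whose paths have length $O(n)$. The loads due to inactive items are maintained from a list sorted by mass. The sum over all phases is $\tilde O(mn^2)$. A run that exceeds these bounds is stopped and counted as a failure.

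Finally, scale the input masses to integers. The exact balancing steps introduce only denominators that divide $n!$, and the other flow computations preserve integrality. Through phase $s$, all masses are therefore multiples of $1/(12\,t\,n\cdot n!\,2^s)$. The costs $\xi$ and the prices have $O(mn)$ bits. So all numbers have polynomial length. □

## 5 A Lower Bound

The robustness function of a matroid known to be uniform can be computed in $O(m\log m)$ time [7]. We show that, for suitable costs, making a single pair of elements parallel changes the function. An algorithm that sees the matroid only through tests must then examine these pairs one by one.

**Theorem 5.1.** *Let $2\le n\le m-3$ and $2\le p\le m-n+1$. Suppose that an algorithm computes $F_M$ exactly, with probability at least $2/3$, on every matroid with $m$ elements, rank $n$ and $p$ distinct weights. Then on some such matroid, with integer costs of $O(m)$ bits, it makes at least $(p-1)(m-n-1)/12$ independence tests in expectation. The same holds for rank evaluations.*

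*Proof.* Let $d=m-n$. Let $M_0$ be the direct sum of $n-2$ coloops and a uniform matroid of rank 2 on a set $U$ of $d+2$ elements. Choose $e_1,\dots,e_d\in U$, and give $e_i$ cost $3^i$ and weight $\max\{1,\ i-d+p-1\}$. The other $n$ elements form a base. Give each of them weight $p$ and cost $3^{d+1}$, so that $\sigma\ge3^{d+1}$. The sets $E_1,\dots,E_{p-1}$ are the prefixes $\{e_1,\dots,e_i\}$ with $d-p+2\le i\le d$.

For each such $i\ge3$ and each $j<i$, obtain $M_{ij}$ from $M_0$ by making $e_i$ and $e_j$ parallel. This preserves the rank of every prefix and the bound on $\sigma$. It increases none of the functions $\phi_1,\dots,\phi_p$.

Put $C_i=3+\dots+3^i$ and $\lambda=C_i/2<3^{d+1}$. In $M_0$, the function of the prefix ending at $e_i$ has the value
$$\min\{C_i,\ \lambda+C_{i-1},\ 2\lambda\}=\lambda+C_{i-1}.$$
In $M_{ij}$, the set $\{e_i,e_j\}$ gives a value smaller by $3^j$. By (1), the two matroids have different values of $G(\lambda)$, and hence different robustness functions.

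A test or rank evaluation distinguishes $M_0$ from $M_{ij}$ only if its set meets $U$ in exactly $\{e_i,e_j\}$. Run the algorithm on both matroids with the same random bits. The outputs differ with probability at least $1/3$, so on $M_0$ it makes such a query with probability at least $1/3$.

Different pairs need different queries. The number of pairs is at least $\max\{2,\ (p-1)(d-1)/2-1\}\ge(p-1)(d-1)/4$, and the bound follows. □

Theorems 3.2 and 5.1 together give the following.

**Corollary 5.1.** *If $2\le n\le m^{1/3}$ and $2\le p\le m-n+1$, the number of independence tests that a randomized algorithm needs to compute $F_M$ exactly is $\Omega(pm)$ and $O(pm\log^4m)$. With no restriction on $p$, it is $\Omega(m^2)$ and $O(m^2\log^4m)$.*

## 6 Conclusions

With randomization, the robustness function of an arbitrary matroid can be computed exactly in $\tilde O(m^2n^2+(m^2+mn^3)\tau)$ time. The exponent of $m$ drops from five to two, and it cannot be lowered further even in rank two.

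Two questions remain. For ranks above $m^{1/3}$ our upper and lower bounds do not meet. The term $n^3$ arises both in *first_fit* and in *balance*, so both would have to be improved. It is also open whether the same bounds can be reached deterministically, or by an algorithm that certifies its answer.
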